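\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wp}{\mathcal{W}^{\perp}}
\newcommand{\hyp}[1]{\ensuremath{(\mathbf{H}_{#1})}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Decomposition Theorem for Finite-Time
Stabilization of Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the finite-time stabilization theorem of Fenza,
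Labbadi and Ouzahra for bilinear systems in a Hilbert space. The theorem
assumes a bounded positive control operator with closed range, a nilpotent
unobservable part with invariant orthogonal complement, and a Lipschitz
feedback term that compensates the drift. A reflection argument shows that
these hypotheses force the control operator to be coercive on the observable
part. The closed loop on that part is then locally Lipschitz away from the
origin, and the contraction principle together with one inequality gives
existence, uniqueness, Lyapunov stability and the original settling-time bound.
Neither monotone operator theory nor quasi-contractivity of the semigroup is
needed.
\end{abstract}

\begin{keyword}
Bilinear systems \sep Finite-time stabilization \sep Mild solutions \sep
Coercivity \sep Space decomposition.
\end{keyword}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the bilinear system
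\begin{equation}\label{sys}
\begin{cases}
\frac{d}{dt}y(t)=Ay(t)+u(t)By(t), & t>0,\\
y(0)=y_0,
\end{cases}
\end{equation}
in a real Hilbert space $\calH$. Here $A$ generates a $C_0$-semigroup $S(t)$,
the operator $B=B^*\ge 0$ is bounded, and $u$ is a scalar control. One looks for
a feedback that makes the origin Lyapunov stable and brings every trajectory to
rest in finite time.

In finite dimension, the Lyapunov theory of this problem was developed by Bhat
and Bernstein \cite{BB}. Polyakov, Coron and Rosier \cite{PCR} treated linear
evolution equations by homogeneity. The bilinear heat equation was studied in
\cite{O21}, and abstract bilinear systems in \cite{SJ,NO}. Fenza, Labbadi and
Ouzahra \cite{FLO} allowed $B$ to have a kernel by splitting $\calH$ into the
unobservable subspace $\W$ and its orthogonal complement. Their main result
\cite[Theorem~3.4]{FLO} gives global finite-time stability, with an explicit
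settling-time bound, for a quasi-contractive semigroup under the assumptions
\hyp1--\hyp4 recalled in Section~3.

The proof in \cite{FLO} rests on nonlinear semigroup theory. Solutions and their
regular approximations come from the maximal monotonicity of the singular
feedback term, two theorems on sums of maximal monotone operators, and an
existence theorem from \cite{Br}. A comparison principle then shows that $By(t)$
vanishes, an observability argument passes from $By(t)$ to the state, and a
second energy estimate gives Lyapunov stability. The subsequent papers
\cite{FLO2,FLO3} also rely on monotone operators. Closest to our point of view
is \cite[Theorem~9.6]{O26}, which treats contraction semigroups under the
assumptions that $(\ker B)^\perp$ is invariant and that $B$ is coercive on it.

Our starting point is that \hyp1--\hyp3 already imply this geometry: they force
$\W=\ker B$, with $B$ coercive on $\Wp$. Hence $V(x)=\langle Bx,x\rangle$ is the
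square of an equivalent norm on $\Wp$, and the only singularity of the feedback
in $\Wp$ is the origin. One can then argue as for an ordinary differential
equation. Picard iteration gives the solution until it reaches zero, and the
inequality
\[
\frac{d}{dt}V^{\mu}\le-2\gamma\mu
\]
excludes blow-up, prevents the solution from leaving zero, bounds the settling
time and gives Lyapunov stability. Here $\mu$ is the exponent of the feedback and
$\gamma$ is the constant in \hyp3. We obtain the whole of
\cite[Theorem~3.4]{FLO}, for the same feedback and the same notion of solution,
without assuming quasi-contractivity.

The decomposition, the feedback and the function $V$, with its formal dissipation
inequality, are those of \cite{FLO}. Differentiating a power of $V$, and solving
a locally Lipschitz equation away from the equilibrium before continuing by zero,
are familiar devices in finite-time stability; see \cite{BB,PCR}. What we add is
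Proposition~\ref{coer}, which makes them sufficient here. No result of
\cite{FLO} is used.

Section~2 recalls two standard facts on semilinear equations, and Section~3
contains the proof. Linear systems are treated in Section~4 and two examples in
Section~5. Section~6 concludes.

\section{Review on semilinear evolution equations}

In this section $A$ generates a $C_0$-semigroup $S(t)$ on a real Hilbert space
$X$, and $F:X\to X$ is continuous. We consider
\begin{equation}\label{semi}
x'=Ax-F(x).
\end{equation}

\begin{definition}
A function $x\in C([0,T],X)$ is a \emph{mild solution} of \eqref{semi} if
\begin{equation}\label{vcf}
x(t)=S(t)x(0)-\int_0^tS(t-s)F(x(s))\,ds,\qquad 0\le t\le T.
\end{equation}
It is a \emph{weak solution}, in the sense of \cite{Br,FLO}, if it is a uniform
limit of strong solutions of $x_n'=Ax_n-F(x_n)+f_n$, where $f_n\to0$ in
$L^1(0,T;X)$. Strong means continuous on $[0,T]$, locally absolutely continuous
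on $(0,T)$, and, for almost every $t$, lying in $D(A)$ and satisfying the
equation. On a half-open interval these conditions are imposed on every compact
subinterval $[0,T]$.
\end{definition}

By the semigroup law, mild solutions can be restarted at any time and
concatenated. The next lemma allows us to say simply \emph{solution}.

\begin{lemma}\label{approx}
Mild and weak solutions coincide. Moreover, the approximations $x_n$ can be
chosen of class $C^1$ and $D(A)$-valued, with $f_n\to0$ uniformly.
\end{lemma}

\begin{proof}
If $x_n\to x$ uniformly, then $F(x_n)\to F(x)$ uniformly, since $x([0,T])$ is
compact. Strong solutions satisfy the variation of constants formula
(differentiate $s\mapsto\langle x_n(s),S(t-s)^*\xi\rangle$ for $\xi\in D(A^*)$).
Passing to the limit, a weak solution is mild.

Conversely, let $x$ be mild. Take $\xi_n\in D(A)$ with $\xi_n\to x(0)$, and
$g_n\in C^1([0,T],X)$ with $g_n\to-F(x)$ uniformly. For such data the function
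$x_n(t)=S(t)\xi_n+\int_0^tS(t-s)g_n(s)\,ds$ is $C^1$, takes values in $D(A)$ and
solves the linear equation $x_n'=Ax_n+g_n$ \cite[Section~4.2]{Pa}. By
\eqref{vcf}, $x_n\to x$ uniformly, so $f_n=g_n+F(x_n)\to0$ uniformly.
\end{proof}

We also need the local Picard theorem. It is the contraction principle applied to
\eqref{vcf}, on paths that stay in a small ball around the initial state.

\begin{theorem}[see {\cite[Section~6.1]{Pa}}]\label{picard}
Suppose that $F$ is Lipschitz near each point of an open set $U\subset X$. Then
every $x_0\in U$ is the initial value of a $U$-valued mild solution on some
interval $[0,T]$, $T>0$, and any two such solutions agree on their common
interval.
\end{theorem}

\section{Finite-time stability of bilinear systems}

\subsection{Problem statement}

Let $A$ and $B$ be as in \eqref{sys}, and set
\[
\W=\{x\in\calH:\ BS(t)x=0\ \text{for all }t\ge0\},\qquad
V(x)=\langle Bx,x\rangle=\|B^{1/2}x\|^2 .
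\]
The closed subspace $\W$ is invariant under $S(t)$ and is contained in
$\ker B=\{V=0\}$. Let $P$ be the orthogonal projection onto $\Wp$. Then $B=BP$,
and taking adjoints gives $B=PB$. We write $y_{01}=Py_0$, $y_{02}=y_0-y_{01}$ and
$D=D(A)\cap\Wp$. The four assumptions of \cite{FLO} are the following.

\begin{itemize}
\item[\hyp1] $S(t)\Wp\subset\Wp$ for all $t\ge0$.
\item[\hyp2] There is $\varphi:D\to[0,\infty)$ such that
$\langle Ax,Bx\rangle\le\varphi(x)\|Bx\|^2$ on $D$, and
$\Upsilon(x)=\varphi(x)Bx$ extends to a Lipschitz map on $\Wp$. We denote its
Lipschitz constant by $\kappa$.
\item[\hyp3] There is $\gamma>0$ such that $\gamma V(x)\le\|Bx\|^2$ on $\Wp$.
\item[\hyp4] There is $\delta\ge0$ such that $S(t)\W=\{0\}$ for all $t\ge\delta$.
\end{itemize}

Under \hyp1, $P$ commutes with $S(t)$, and $S(t)$ restricts to a $C_0$-semigroup
on $\Wp$ whose generator has the dense domain $D$. Outside $D$, the function
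$\varphi$ is understood through the extension of $\Upsilon$, as in the closed-loop
equation of \cite{FLO}. Explicitly, the formula
$\varphi(x)=\langle\Upsilon(x),Bx\rangle/\|Bx\|^2$ extends $\varphi$ continuously
to the relatively open set $\{x\in\Wp: Bx\ne0\}$. By density, the relations
$\varphi(x)\ge0$ and $\Upsilon(x)=\varphi(x)Bx$ hold throughout this set.

Fix $0<\mu<\frac12$. The feedback is
\begin{equation}\label{feedback}
u(y)=
\begin{cases}
-V(Py)^{-\mu}-\varphi(Py), & BPy\ne0,\\
0, & BPy=0,
\end{cases}
\end{equation}
and the closed-loop system is
\begin{equation}\label{closed}
y'=Ay-F(y),\qquad y(0)=y_0,\qquad\text{where } F(y)=-u(y)By .
\end{equation}

\begin{definition}
The system \eqref{closed} is \emph{globally finite-time stable} if the origin is
Lyapunov stable and, for every $y_0\in\calH$, the solution vanishes on some
half-line $[T,\infty)$, $T\ge0$. The least such $T$ is the \emph{settling time}
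$T^*$.
\end{definition}

\subsection{Well-posedness and stabilization results}

We first show that the assumptions leave no room for a kernel of $B$ in $\Wp$.

\begin{proposition}\label{coer}
Assume \hyp1--\hyp3. Then $\varphi(x)\le2\kappa/\gamma$ for all $x\in\Wp$ with
$Bx\neq0$. Moreover $\W=\ker B$, and
\begin{equation}\label{equiv}
\gamma\|x\|^2\le V(x)\le\|B\|\,\|x\|^2,\qquad x\in\Wp .
\end{equation}
\end{proposition}

\begin{proof}
Since $B=BP=PB$, the inequality \hyp3 holds for every $x\in\calH$. In terms of
$w=B^{1/2}x$ it reads $\gamma\|w\|^2\le V(w)$. The range of $B^{1/2}$ is dense in
$(\ker B)^\perp$, so
\begin{equation}\label{gap}
\gamma\|w\|^2\le V(w)\le\|Bw\|\,\|w\|,\qquad w\in(\ker B)^\perp .
\end{equation}
Let $x\in\Wp$ with $Bx\ne0$, and let $w$ be its projection onto
$(\ker B)^\perp\subset\Wp$, so that $Bw=Bx$. The reflected point $\bar x=x-2w$
lies in $\Wp$ and satisfies $B\bar x=-Bx$. Therefore
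\[
\bigl(\varphi(x)+\varphi(\bar x)\bigr)\|Bx\|
=\|\Upsilon(x)-\Upsilon(\bar x)\|
\le2\kappa\|w\|\le\frac{2\kappa}{\gamma}\|Bx\|,
\]
and $\varphi(x)\le2\kappa/\gamma$ because $\varphi(\bar x)\ge0$.

Since $\|Bx\|^2\le\|B\|V(x)$, assumption \hyp2 now gives
$\langle Ax,Bx\rangle\le cV(x)$ on $D$, with $c=2\kappa\|B\|/\gamma$.
Differentiating $e^{-2ct}V(S(t)x)$, we get
\[
V(S(t)x)\le e^{2ct}V(x)
\]
for $x\in D$. This extends to $\Wp$ by density, and to $\calH$ because
$V=V\circ P$ and $P$ commutes with $S(t)$. In particular $Bx=0$ implies
$BS(t)x=0$ for all $t\ge0$. Thus $\ker B=\W$, and \eqref{gap} gives
\eqref{equiv}.
\end{proof}

We can now prove the theorem of \cite{FLO}, together with the well-posedness that
it requires.

\begin{theorem}\label{main}
Let $A$ generate a $C_0$-semigroup on $\calH$, let $B=B^*\ge0$ be bounded, and
let $0<\mu<\frac12$. Assume \hyp1--\hyp4. Then, for every $y_0\in\calH$, the
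system \eqref{closed} has a unique weak solution $y\in C([0,\infty),\calH)$. The
system is globally finite-time stable, and
\[
T^*\le\max\left(\frac{\langle By_{01},y_{01}\rangle^{\mu}}{2\gamma\mu},\
\delta\right).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{coer}, for $x\in\Wp\setminus\{0\}$ we have
\[
F(x)=V(x)^{-\mu}Bx+\Upsilon(x),\qquad
\|F(x)\|\le\|B\|\Bigl(\gamma^{-\mu}\|x\|^{1-2\mu}+\frac{2\kappa}{\gamma}\|x\|\Bigr).
\]
Hence $F$ is locally Lipschitz on $\Wp\setminus\{0\}$. As $F(y)=F(Py)\in\Wp$ and
$F(0)=0$, it is also continuous on $\calH$ and bounded on bounded sets. By
Lemma~\ref{approx} we may work with mild solutions. Applying $P$ and $I-P$ to
\eqref{vcf}, we see that the solutions of \eqref{closed} are exactly the
functions
\begin{equation}\label{split}
y(t)=z(t)+S(t)y_{02},
\end{equation}
where $z$ solves $z'=Az-F(z)$ in $\Wp$ with $z(0)=y_{01}$.

\smallskip
\noindent\emph{Step 1: the estimate.}
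Assumptions \hyp2 and \hyp3 give
\[
\langle Ax-F(x),Bx\rangle\le-V(x)^{-\mu}\|Bx\|^2\le-\gamma V(x)^{1-\mu},
\qquad x\in D\setminus\{0\}.
\]
Let $z$ be a solution in $\Wp$ with no zero in $[s,t]$, and take $z_n,f_n$ from
Lemma~\ref{approx} with $X=\Wp$. For large $n$, $V(z_n)$ is bounded away from
zero on $[s,t]$, uniformly in $n$, and on this interval
\[
\bigl(V(z_n)^\mu\bigr)'
=2\mu V(z_n)^{\mu-1}\langle Az_n-F(z_n)+f_n,Bz_n\rangle
\le-2\gamma\mu+2\mu V(z_n)^{\mu-1}\langle f_n,Bz_n\rangle .
\]
The last term tends to zero uniformly. Integrating and letting $n\to\infty$, we
obtain
\begin{equation}\label{key}
V(z(t))^\mu+2\gamma\mu\,(t-s)\le V(z(s))^\mu .
\end{equation}
It follows that a solution cannot leave the origin. Indeed, if $z(t)\ne0$ and $z$
had a zero before $t$, letting $s$ decrease to the last such zero would give
$V(z(t))=0$, contrary to \eqref{equiv}.

\smallskip
\noindent\emph{Step 2: well-posedness.}
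If $y_{01}=0$, Step~1 shows that $z=0$ is the only solution. Otherwise
Theorem~\ref{picard} gives a unique maximal solution
$z:[0,\tau)\to\Wp\setminus\{0\}$. By \eqref{key} with $s=0$ and \eqref{equiv},
\begin{equation}\label{bounds}
\tau\le T_1:=\frac{V(y_{01})^\mu}{2\gamma\mu},\qquad
\|z(t)\|^2\le\frac{\|B\|}{\gamma}\|y_{01}\|^2 .
\end{equation}
Thus $F(z)$ is bounded, and \eqref{vcf} shows that $z$ has a limit at $\tau$. This
limit is zero, since otherwise Theorem~\ref{picard} would prolong $z$. Setting
$z=0$ on $[\tau,\infty)$ gives a global solution. Any other solution agrees with
$z$ up to its own first zero, which must therefore be $\tau$, and remains at zero
afterwards by Step~1.

\smallskip
\noindent\emph{Step 3: finite-time stability.}
The first term of \eqref{split} vanishes for $t\ge T_1$, and the second for
$t\ge\delta$ by \hyp4. Hence $T^*\le\max(T_1,\delta)$. Finally, \eqref{bounds}
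and \hyp4 give
\[
\sup_{t\ge0}\|y(t)\|\le
\Bigl(\sqrt{\|B\|/\gamma}+\sup_{0\le t\le\delta}\|S(t)\|\Bigr)\|y_0\|,
\]
which proves Lyapunov stability.
\end{proof}

\begin{remark}
1) Assumption \hyp4 enters only in Step~3. Under \hyp1--\hyp3 alone,
\eqref{closed} has a unique global solution, and a solution starting in $\Wp$
vanishes for $t\ge T_1$. This is \cite[Corollary~3.5]{FLO}.

2) Our existence argument uses \hyp3, which is a hypothesis of the stabilization
theorem. The separate well-posedness statement \cite[Theorem~3.2]{FLO}, for
quasi-contractive semigroups without \hyp3, is neither used nor reproved here.
\end{remark}

\section{Finite-time stability of linear systems}

Let $\mathcal U$ be a real Hilbert space and let $L:\mathcal U\to\calH$ be bounded
and linear. The substitution $B=LL^*$, used in \cite[Theorem~4.1]{FLO}, transfers
Theorem~\ref{main} to
\begin{equation}\label{lin}
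y'=Ay+Lv,\qquad y(0)=y_0 .
\end{equation}

\begin{corollary}
Let $A$ generate a $C_0$-semigroup, let $0<\mu<\frac12$, and assume \hyp1--\hyp4
for $B=LL^*$. Put
\[
v(y)=-\bigl(\|L^*Py\|^{-2\mu}+\varphi(Py)\bigr)L^*Py
\]
if $L^*Py\ne0$, and $v(y)=0$ otherwise. With this feedback, \eqref{lin} has a
unique weak solution for each $y_0$ and is globally finite-time stable, with
$T^*\le\max\bigl(\|L^*y_{01}\|^{2\mu}/(2\gamma\mu),\,\delta\bigr)$.
\end{corollary}

\begin{proof}
Here $V(x)=\|L^*x\|^2$ and $Lv(y)=-F(y)$, so the closed loop is \eqref{closed}.
\end{proof}

\section{Applications}

The first example shows that the settling-time bound is attained. The second uses
Proposition~\ref{coer} to test the hypotheses.

\subsection{Heat and transport equations}

On $\calH=L^2(0,1)\times L^2(0,1)$, consider
\[
\begin{cases}
\Phi_t=\Phi_{xx}+u(t)\Phi, & \Phi_x(0,t)=\Phi_x(1,t)=0,\\
\Psi_t=-\Psi_x, & \Psi(0,t)=0 .
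\end{cases}
\]
Here $B(\Phi,\Psi)=(\Phi,0)$ and $\W=\{0\}\times L^2(0,1)$. Assumptions
\hyp1--\hyp4 hold with $\varphi=0$ and $\gamma=\delta=1$. The feedback is
$u=-\|\Phi\|^{-2\mu}$ for $\Phi\ne0$, and Theorem~\ref{main} gives
$T^*\le\max(\|\Phi_0\|^{2\mu}/(2\mu),1)$. For the constant data $\Phi_0=a>0$ and
$\Psi_0=1$, the solution is
\[
\Phi(x,t)=(a^{2\mu}-2\mu t)_+^{1/(2\mu)},\qquad \Psi(x,t)=\mathbf 1_{\{x>t\}},
\]
and the bound is an equality.

Now give the second factor the equivalent norm
$\bigl(\int_0^{1/2}\Psi^2+4\int_{1/2}^1\Psi^2\bigr)^{1/2}$. The four assumptions
still hold, but $\|S(t)\|=2$ for $0<t<\frac12$. So they do not imply
quasi-contractivity in the given norm.

\subsection{Wave equation}

Let $\calH=H_0^1(0,1)\times L^2(0,1)$ with the energy norm, let
$e_j(x)=\sqrt2\sin(j\pi x)$, and fix $q\ge1$. As in \cite[Section~5.3]{FLO}, take
\[
A(f,g)=(g,f''),\qquad B(f,g)=\Bigl(0,\sum_{j=1}^q\langle g,e_j\rangle e_j\Bigr).
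\]
The space $\Wp$ is spanned by $(e_j,0)$ and $(0,e_j)$, $j\le q$, and $B$ is an
orthogonal projection. Hence \hyp1 and \hyp3 hold. However, $(e_1,0)$ is a nonzero
element of $\Wp\cap\ker B$. By Proposition~\ref{coer}, no function $\varphi$
satisfies \hyp2, contrary to what is stated for this example in \cite{FLO}. This
does not affect their abstract theorem, and it does not decide whether the system
can be stabilized on $\Wp$ by other means.

\section{Conclusion}

For a bounded positive control operator, assumptions \hyp1--\hyp3 make the
observable subsystem coercive. With \hyp4, the stabilization theorem of \cite{FLO}
then follows from the local Picard theorem and the inequality \eqref{key}, for an
arbitrary $C_0$-semigroup. The argument also marks the limit of these assumptions:
a treatment of systems with $\ker B\ne\W$, such as the wave equation above, must
give up at least one of \hyp1--\hyp3.

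\end{document}
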